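\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\dd{\mathbf{d}}
\def\UU{\mathbf{U}}
\def\MM{\mathbf{M}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\OO{\mathcal{O}}
\def\eps{\varepsilon}
\def\alg{\emph{ApproxMatch}}
\def\sub{\emph{BlockMatch}}

\begin{document}

\title{Measuring Discrimination under Any Metric via Linear-Time Matching Approximation with Doubly Logarithmic Distance Slack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrimination in a classifier can be assessed by asking whether the members of one group have similar, equally treated counterparts in the other. The harmonic fairness measure of Bian and Luo does this with the Hausdorff distance. That distance ignores how many people receive each outcome, and under a general similarity metric it takes quadratic time to approximate within any factor. We study its counting version: the fraction $\UU(r)$ of each group left unmatched by the best pairing within distance $r$. This quantity controls both individual and group disparities. For $n$ individuals under an arbitrary metric, accessed only through distance evaluations, we compute with probability at least $2/3$ a number between $\UU(\alpha r)-\eps$ and $\UU(r)+\eps$. The expected time is $\OO(n\eps^{-4})$, and the distance slack is $\alpha=\OO(\eps^{-3}(\log\log n+\log\frac1\eps))$. For any fixed $\eps,\delta>0$, the slack becomes a constant in expected time $\OO(n^{1+\delta})$. No preprocessing and no assumption on dimension or density is needed. Similar guarantees follow for bottleneck and Wasserstein distances with outliers. Earlier estimators of arbitrarily small additive error in general metrics allow no slack, and their running-time exponents tend to two.
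\end{abstract}

\begin{IEEEkeywords}
Fairness measure, distance between sets, metric space, optimal transport, sublinear algorithms.
\end{IEEEkeywords}

\section{Introduction}

Machine learning (ML) models that make decisions about people are usually audited in two ways. Group fairness compares the rates of each outcome across the groups defined by a sensitive attribute. Individual fairness compares the outcomes of similar people, where similarity is given by a metric chosen for the task \cite{dwork}. An auditor would like one measure that responds to both kinds of disparity and is cheap to evaluate on a large dataset.

Bian and Luo \cite{bian} proposed harmonic fairness via manifolds (HFM) for this purpose. They regard each group as a set of feature--outcome points and compute the Hausdorff distance between the two sets, once with true labels and once with predictions. The change is attributed to the model. To avoid comparing all pairs, they sort the data along random directions and compare nearby points. Their analysis assumes evenly distributed Euclidean data, and they ask for guarantees under weaker assumptions.

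Two obstacles limit this approach. First, the Hausdorff distance does not count people. If everyone has the same features and both outcomes occur in both groups, it is zero, even when the acceptance rates are $1\%$ and $99\%$. Second, a similarity metric need not come with useful coordinates. It may be a learned function or the judgement of an expert \cite{ilvento}. In that generality, approximating the Hausdorff distance takes $\Omega(n^2)$ distance evaluations (Proposition~\ref{prop:lower}).

The natural answer to the first obstacle is to match the groups, so that one person cannot be the counterpart of everyone. This appears to worsen the second, since a nearest-neighbour problem becomes an optimal transport problem. Indeed, estimating the transport cost in a general metric to small additive error requires nearly quadratic time \cite{abrr}. We show that this barrier disappears once the similarity radius may be relaxed. The contribution has three parts.
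\begin{itemize}
\item We record that the unmatched fraction $\UU(r)$, a classical transport quantity, bounds individual and subgroup disparities. For large $r$ it equals the demographic parity gap (Proposition~\ref{prop:fair}).
\item Our main result (Theorem~\ref{thm:main}) is an algorithm, \alg{}, that works in every metric space. With probability at least $2/3$ it outputs a number in $[\UU(\alpha r)-\eps,\,\UU(r)+\eps]$. For an integer $1\leqslant h\leqslant\lceil\log_2\log_2n\rceil$, its expected time is $\OO(n^{1+2^{-h}}+n\eps^{-4})$ and its slack is $\alpha=\OO(\eps^{-3}(h+\log\frac1\eps))$. For fixed $\eps$, the exponent thus approaches one exponentially fast in the slack, and slack $\OO(\log\log n)$ gives linear time.
\item We derive estimates of bottleneck and Wasserstein distances with outliers (Corollary~\ref{cor:dist}). We also show that linear time is optimal for small fixed $\eps$, and that the additive error cannot be removed in subquadratic time (Section~\ref{sec:lower}).
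\end{itemize}
The results are asymptotic and their constants are large. The algorithm estimates a value and does not output a pairing.

\section{Related Work}

This section reviews fairness measures based on distances, then fast algorithms for such distances, and finally the techniques that we build on.

\paragraph{Fairness measures based on distances}
Dwork et al.\ \cite{dwork} related the group bias of individually fair classifiers to the earth mover's distance between the groups. FlipTest \cite{fliptest} audits a model along a transport map. HFM \cite{bian} and its extension \cite{bian2} use the maximum and the average of nearest-neighbour distances. The quantity $\UU(r)$ is not new. It underlies Strassen's characterisation of the L\'evy--Prokhorov metric \cite{strassen} and is closely related to partial Wasserstein distances \cite{rpw}. Our contribution concerns its computation.

\paragraph{Fast distances between sets}
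The Hausdorff distance has fast approximations in low Euclidean or doubling dimension \cite{netprune,chubet}. Its averaged version can be approximated in near-linear time in $\ell_1$ and $\ell_2$ \cite{chamfer}. The earth mover's distance has fast approximations in doubling metrics after preprocessing \cite{li}.

In a general metric, the weight of a minimum spanning tree can be estimated in near-linear time \cite{cs}, but any multiplicative estimate of the cost of a perfect matching needs $\Omega(n^2)$ queries \cite{bcis}. The size of a maximum matching can be estimated in near-linear time within a factor of two and an additive $\eps n$ \cite{behnezhad}. That guarantee does not separate $\UU(r)=0$ from $\UU(r)=1/2$. A purely additive error is achievable in time $n^{2-\Omega_\eps(1)}$, both for matching \cite{bks} and for the earth mover's distance \cite{br}, and the exponent must tend to two as $\eps\to0$ \cite{abrr}. To our knowledge, no earlier work obtains constant slack for every fixed $\eps$ with an exponent bounded away from two.

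\paragraph{Techniques}
We start from the partitions by a random order and a random radius of \cite{ckr,frt}, and we count record minima as in \cite{cohen}. Partitions of general metrics must lose a logarithmic factor \cite{bartal}. We avoid this loss by letting cells overlap, in the manner of the clusters of Thorup and Zwick \cite{tz}. Doubly exponential thresholds go back to Seymour \cite{seymour}. Overlaps are resolved by the local matching estimator of Yoshida, Yamamoto and Ito \cite{yyi}, which builds on \cite{no}. The new step is a trade between overlap and cost: cells that are cheap to find may overlap heavily, and the time saved in finding them pays for the matching estimator.

\section{Methodology}

In this section, we define the measure, describe the algorithm and prove its guarantee. Table~\ref{tab:notation} lists the main notation.

\begin{table}[t]
\centering
\caption{Main notation.}\label{tab:notation}
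\begin{tabular}{cl}
\toprule
\textbf{Notation} & \textbf{Meaning}\\
\midrule
$S_0,S_1$ & the two groups, with $n$ individuals in total\\
$\mu_0,\mu_1$ & the uniform distributions on $S_0$ and $S_1$\\
$\sigma$ & the mixture $(\mu_0+\mu_1)/2$\\
$\MM(r),\UU(r)$ & the matched and unmatched fractions at radius $r$\\
$\nu(H)$ & the size of a maximum matching in a graph $H$\\
$[n]$ & the set $\{1,\dots,n\}$\\
$(a)_+$ & $\max\{a,0\}$\\
\bottomrule
\end{tabular}
\end{table}

The dataset $S$ has $n\geqslant4$ individuals. A binary sensitive attribute splits it into disjoint non-empty groups $S_0$ and $S_1$, whose sizes may differ. By a \emph{metric} we mean a symmetric function $\dd:S\times S\to[0,\infty]$ that vanishes on the diagonal and satisfies the triangle inequality. Distinct individuals may be at distance zero. The algorithm knows the groups and may evaluate $\dd$ on any pair. A distance evaluation, an arithmetic operation and a uniform random draw each take unit time.

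\subsection{Model fairness assessment from a matching perspective}

A \emph{pairing} is a non-negative measure $\gamma$ on $S_0\times S_1$ whose marginals are at most $\mu_0$ and $\mu_1$. Define
\begin{align}
\MM(r)&\triangleq\max\{\gamma(S_0\times S_1):\ \dd\leqslant r\text{ on }\operatorname{supp}\gamma\},\\
\UU(r)&\triangleq1-\MM(r),
\end{align}
where the maximum is over pairings. For groups of equal size, $\UU(r)$ is the fraction left over by a largest one-to-one matching within distance $r$. By the max-flow min-cut theorem,
\begin{equation}\label{eq:cover}
\MM(r)=\min_W\,(\mu_0+\mu_1)(W),
\end{equation}
where $W\subseteq S$ ranges over the sets that contain an endpoint of every cross-group pair at distance at most $r$.

To measure fairness, take any metric $\dd_{\mathcal X}$ on the non-sensitive features. Let $\ddot y(x)$ be the outcome of individual $x$, either the true label or the prediction of a classifier $f$. Put $\dd(x,x')=\dd_{\mathcal X}(x,x')$ if $\ddot y(x)=\ddot y(x')$, and $\dd(x,x')=\infty$ otherwise. This is a metric in the above sense. At a finite radius, only similar and equally treated people can be paired.

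\begin{proposition}\label{prop:fair}
For this metric and every finite $r\geqslant0$, the following hold.
\begin{enumerate}
\item In each group, at most a fraction $\UU(r)$ of the members have no equally treated member of the other group within feature distance $r$.
\item Let $g:S\to[0,1]$ be $L$-Lipschitz for $\dd_{\mathcal X}$, let $y$ be an outcome, and put $\psi=g\cdot\mathbf 1\{\ddot y=y\}$. Then $|\EE_{\mu_0}\psi-\EE_{\mu_1}\psi|\leqslant\UU(r)+Lr$.
\item If $r$ is at least the diameter of the features, then $\UU(r)$ is the total variation distance between the outcome distributions of the groups. For binary outcomes, this is the demographic parity gap.
\end{enumerate}
\end{proposition}
\begin{proof}
Take an optimal pairing. The individuals in 1) carry none of its mass, which proves 1). On each paired couple, $\psi$ differs by at most $Lr$. The unpaired part of each group contributes a number in $[0,\UU(r)]$ to its expectation, which proves 2). In 3), any two people with the same outcome can be paired, so $\MM(r)=\sum_y\min\{\mu_0(\ddot y=y),\mu_1(\ddot y=y)\}$.
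\end{proof}

Part 1) is the individual aspect. In particular, $\UU(r)=0$ forces the Hausdorff distance between the groups to be at most $r$. Parts 2) and 3) are the group aspect, with $g$ describing a soft subgroup. As in \cite{bian}, the effect of the model can be assessed by comparing the curve $r\mapsto\UU(r)$ for predictions with the curve for true labels. From now on, $\dd$ is an arbitrary metric.

\subsection{A quick approximation of the unmatched fraction for arbitrary metric spaces}

The input is a finite radius $r\geqslant0$, an accuracy $\eps\in(0,\frac12]$ and an integer $1\leqslant h\leqslant\lceil\log_2\log_2n\rceil$. We cover $S$ by cells of small diameter and estimate how much mass can be paired inside cells. The cells are never listed in full. We use one external algorithm.

\begin{lemma}[Yoshida, Yamamoto and Ito \cite{yyi}]\label{lem:yyi}
There are an absolute constant $c_0$ and a randomised algorithm with the following property. It is given $\eta\in(0,\frac12]$, an integer $\Delta\geqslant2$ and a non-empty graph $H$ of maximum degree at most $\Delta$. It accesses $H$ by drawing uniform vertices and listing the neighbours of vertices already seen. After at most $\Delta^{c_0/\eta^2}$ accesses and other operations, it returns $\nu(H)/|V(H)|$ within additive error $\eta$, with probability at least $2/3$.
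\end{lemma}

The bound in \cite{yyi} is $\Delta^{\OO(1/\eta^2)}(1/\eta)^{\OO(1/\eta)}$. We have absorbed the second factor into the first.

\paragraph{Parameters}
Define, in this order,
\begin{equation}\label{eq:param}
\begin{gathered}
\eta=1/\lceil100/\eps\rceil,\quad \kappa=\lceil c_0/\eta^2\rceil,\quad K=5\kappa+15,\\
Q=2K(h+1),\quad P=Q/\eta,\\
J=\big\lceil\big(Q+1+(2K+2)\ln P\big)/\eta\big\rceil,\quad \alpha=4J.
\end{gathered}
\end{equation}
Then $\alpha=\OO(\eps^{-3}(h+\log\frac1\eps))$.

\paragraph{Blocks}
Let $t=n^{2^{-h}}$ and $F=\max\{t,P^{2K+2}\}$. For $0\leqslant q\leqslant Q$, set
\begin{equation}\label{eq:thr}
\theta_q=nt\cdot F^{-(1+\frac1{2K})^{Q-q}},\qquad m_q=\lfloor\theta_q\rfloor.
\end{equation}
We have $m_Q\leqslant n$ because $F\geqslant t$. Since $(1+\frac1{2K})^Q\geqslant2^{h+1}$, we also have $\theta_0\leqslant nt/n^2<1$, so $m_0=0$.

We divide $[n]$ into integer intervals called \emph{blocks}. The $Q$ intervals $(m_{q-1},m_q]$ are the \emph{wide blocks}, and the empty ones among them are ignored. Each $k>m_Q$ forms a \emph{tail block} $(k-1,k]$ of its own.

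\paragraph{Cells}
Let $c_1,\dots,c_n$ be a uniformly random ordering of $S$. Independently, draw $j$ uniformly from $[J]$ and set $s=(2j-1)r$. For $x\in S$ and $a\geqslant0$, write
\begin{equation}
\rho(x,a)\triangleq\min\{k:\dd(x,c_k)\leqslant a\}.
\end{equation}
For an index $k$ in the block $(u,v]$, define the cell
\begin{equation}
C_k\triangleq\{x:\dd(x,c_k)\leqslant s,\ \dd(x,c_i)>s\text{ for all }i\leqslant u\}.
\end{equation}
Every cell has diameter at most $2s$. If $x\in C_k$, then $\rho(x,s)$ lies in the block of $k$. Hence \emph{cells of different blocks are disjoint}, whereas cells of the same wide block may overlap. For a tail index, $C_k=\{x:\rho(x,s)=k\}$. Let $X_q$ be the union of the cells of the $q$-th wide block.

To test whether $x\in C_k$, we first check $\dd(x,c_k)\leqslant s$. If this holds, we examine $c_1,\dots,c_u$ in order and stop at the first one within distance $s$ of $x$. Let $w_k(x)$ be the number of distances evaluated, and let $\bar w_k=\EE_{x\sim\sigma}w_k(x)$. Note that $1\leqslant w_k(x)\leqslant u+1$, and that $w_k(x)=u+1$ whenever $x\in C_k$.

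\paragraph{The graph of a wide block}
For the $q$-th wide block $(u,v]$, put
\begin{equation}
R=\frac{v}{u+1},\qquad N=vP^3,\qquad\Delta=\lfloor2R^2P^4\rfloor.
\end{equation}
These numbers depend on $q$. A point of $X_q$ is \emph{light} if it lies in at most $RP$ cells, and \emph{heavy} otherwise.

Draw $z_1,\dots,z_N$ independently from $\sigma$. The vertices of the graph $H_q$ are the positions $i$ for which $z_i$ is a light point of $X_q$. Vertices $i<i'$ are adjacent if $z_i$ and $z_{i'}$ belong to different groups and, for some $k\in(u,v]$,
\begin{equation}\label{eq:edge}
z_i,z_{i'}\in C_k\qquad\text{and}\qquad\sum_{l=i}^{i'}w_k(z_l)\leqslant N.
\end{equation}
Thus each point is compared only with a window of nearby positions, as in \cite{bian}. Here the window is measured by the work needed to scan it, so it shrinks for crowded cells and grows for rare ones.

The whole procedure, \alg{}, is Algorithm~\ref{alg:main}. It treats the tail blocks directly and calls \sub{} (Algorithm~\ref{alg:sub}) for each wide block.

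\begin{algorithm}[t]
\small
\caption{Approximation of the unmatched fraction, \alg$(S_0,S_1,r;\eps,h)$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Groups $S_0,S_1$, access to $\dd$, and $r,\eps,h$
\ENSURE An estimate $\hat\UU$
\STATE Compute the parameters in Eqs.~\eqref{eq:param} and \eqref{eq:thr}
\STATE Draw the ordering $c_1,\dots,c_n$ and the radius $s$
\FOR{$i$ from $1$ to $\eta^{-2}$}
\STATE Draw $x\sim\sigma$, compute $k=\rho(x,s)$, and set $Y_i=0$
\IF{$k>m_Q$}
\STATE Draw from $\sigma$ until $\eta^{-2}$ draws have landed in $C_k$
\STATE Let $\hat\varphi$ be the fraction of these that belong to $S_0$
\STATE Set $Y_i=2\min\{\hat\varphi,1-\hat\varphi\}$
\ENDIF
\ENDFOR
\STATE Let $\hat M_0$ be the average of the $Y_i$
\STATE For $q\in[Q]$, let $\hat M_q=\sub(q)$, or $0$ if the block is empty
\RETURN $\hat\UU=1-\sum_{q=0}^Q\hat M_q$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
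\small
\caption{Sub-procedure for one wide block, \sub$(q)$}\label{alg:sub}
\begin{algorithmic}[1]
\REQUIRE A non-empty wide block, the ordering and the radius $s$
\ENSURE An estimate of $2\nu(H_q)/N$
\STATE Draw $z_1,\dots,z_N\sim\sigma$, which define $H_q$ implicitly
\STATE Draw $P^2$ independent uniform positions in $[N]$, and let $\hat\beta$ be the fraction that are vertices of $H_q$
\STATE If $\hat\beta=0$, return $0$
\STATE Run Lemma~\ref{lem:yyi} on $H_q$, drawing uniform vertices by rejection from $[N]$
\STATE Let $\hat\xi$ be the median of $\OO(\log\frac1\eta)$ such runs, enough for failure probability at most $\eta$, clipped to $[0,\frac12]$
\RETURN $2\hat\beta\hat\xi$
\end{algorithmic}
\end{algorithm}

\subsection{Algorithmic effectiveness analysis of \alg{}}

The main result (Theorem~\ref{thm:main}) rests on four lemmas. The first shows that a close pair usually shares a cell. Call $x$ \emph{stable} if $\rho(x,s-r)$ and $\rho(x,s+r)$ lie in the same block.

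\begin{lemma}\label{lem:stable}
Each $x\in S$ is stable with probability at least $1-\eta$. If $x$ is stable and $k=\rho(x,s-r)$, then $C_k$ contains every point within distance $r$ of $x$.
\end{lemma}
\begin{proof}
If $\rho(x,a)=k$ for some $a$, then $c_k$ is strictly closer to $x$ than $c_1,\dots,c_{k-1}$. By symmetry, this has probability at most $1/k$. Since $m_Q+1>nt/F$, the expected number of blocks visited by $a\mapsto\rho(x,a)$ is at most
\[
Q+\sum_{k=m_Q+1}^n\frac1k\leqslant Q+1+\ln\frac Ft\leqslant\eta J.
\]
This map is non-increasing, and $[s-r,s+r]=[(2j-2)r,2jr]$. So, for a fixed ordering, the number of $j\in[J]$ that make $x$ unstable is smaller than the number of blocks visited. This proves the first claim.

Now let $x$ be stable, let $(u,v]$ be the block of $k$, and let $\dd(x,x')\leqslant r$. Then $\dd(x',c_k)\leqslant s$. Stability gives $\rho(x,s+r)>u$. Hence, for every $i\leqslant u$, we have $\dd(x,c_i)>s+r$ and therefore $\dd(x',c_i)>s$. Thus $x'\in C_k$.
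\end{proof}

The second lemma bounds the overlap. It also shows that a membership test has constant expected cost, although the definition of a cell may involve almost all of $S$.

\begin{lemma}\label{lem:cell}
For every $x\in S$ and every index $k$ in a block $(u,v]$,
\[
\PP(x\in C_k)\leqslant\frac1{u+1}\qquad\text{and}\qquad\EE\,w_k(x)\leqslant2.
\]
Consequently $\EE\,\bar w_k\leqslant2$, and for each $q$ the probability that $x$ is a heavy point of $X_q$ is at most $1/P$.
\end{lemma}
\begin{proof}
Fix $s$. If $x\in C_k$, then $c_k$ is the only one of $c_1,\dots,c_u,c_k$ within distance $s$ of $x$. These $u+1$ points are exchangeable, which gives the first bound.

For $i\leqslant u$, the test examines $c_i$ exactly when $c_k$ is within distance $s$ of $x$ and $c_1,\dots,c_{i-1}$ are not. Swapping positions $i$ and $k$ shows that this event has probability $\PP(\rho(x,s)=i)$. Therefore
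\[
\EE\,w_k(x)=1+\sum_{i\leqslant u}\PP(\rho(x,s)=i)\leqslant2.
\]
Finally, the expected number of cells of a wide block that contain $x$ is at most $v/(u+1)=R$. Markov's inequality gives the last claim.
\end{proof}

The third lemma compares matchings in $H_q$ with pairings of the original groups.

\begin{lemma}\label{lem:graph}
Fix the ordering, the radius $s$ and a non-empty wide block $(u,v]$ with index $q$. The expectations below are over $z_1,\dots,z_N$.
\begin{enumerate}
\item Let $G_q$ be the largest mass of a pairing supported on pairs in $X_q$ at distance at most $2s$. Then
\[
\EE\big(2\nu(H_q)/N-G_q\big)_+\leqslant1/P.
\]
\item Let $\sum_{k\in(u,v]}\gamma_k$ be a pairing of mass $g$, where each $\gamma_k\geqslant0$ is supported on pairs of light points of $C_k$. Then
\[
\EE\Big(g-\frac{2\nu(H_q)}N\Big)_+\leqslant2\eta g+\frac4{vP}\sum_{k\in(u,v]}(1+\bar w_k).
\]
\end{enumerate}
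\end{lemma}
\begin{proof}
1) Apply Eq.~\eqref{eq:cover} to the restrictions of $\mu_0$ and $\mu_1$ to $X_q$. It gives a set $W$ with $\sigma(W)=G_q/2$ that meets every cross-group pair in $X_q$ at distance at most $2s$. The positions $i$ with $z_i\in W$ then cover all edges of $H_q$. Their number is binomial, with mean $NG_q/2$ and standard deviation at most $\sqrt N/2$. The expectation in question is thus at most $1/\sqrt N\leqslant1/P$.

2) For the analysis, give each position at most one mark, independently of the other positions. If $z_i=x\in S_0$, give position $i$ the mark $k$ with probability $\gamma_k(\{x\}\times S_1)/\mu_0(x)$. Proceed symmetrically if $z_i\in S_1$. These probabilities sum to at most one because $\sum_k\gamma_k$ is a pairing. Write $g_k$ for the mass of $\gamma_k$. For either group, a position belongs to that group and has mark $k$ with probability $g_k/2$. Every position with mark $k$ holds a light point of $C_k$.

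Fix $k$ with $g_k>0$, and put
\[
\ell=\lceil2/(\eta^2g_k)\rceil,\qquad\lambda=\ell g_k/2\in[\eta^{-2},2\eta^{-2}].
\]
Cut $[N]$ into $\lfloor N/\ell\rfloor$ consecutive segments of length $\ell$ and a remainder. In one segment, let $A_0$ and $A_1$ count the positions with mark $k$ in the two groups, and let $T$ be the sum of $w_k(z_l)$ over all its positions. If $T\leqslant N$, then by Eq.~\eqref{eq:edge} these marked positions span a complete bipartite graph, and we can match $\min\{A_0,A_1\}$ pairs. In every case, the segment supplies at least $\lambda-Z$ disjoint edges, where
\[
Z=|A_0-\lambda|+|A_1-\lambda|+\lambda\mathbf 1\{T>N\}\geqslant0.
\]
Each of $A_0,A_1$ is binomial with mean $\lambda$, and $\EE T=\ell\bar w_k$. Therefore
\[
\EE Z\leqslant2\sqrt\lambda+\lambda\ell\bar w_k/N\leqslant2\eta\lambda+\lambda\ell\bar w_k/N.
\]
We have $(N/\ell)\lambda=Ng_k/2$, and rounding $N/\ell$ down loses at most $\lambda$. So mark $k$ supplies at least $Ng_k/2-Z_k$ disjoint edges, where $Z_k\geqslant0$ and
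\[
\EE Z_k\leqslant\eta Ng_k+2\eta^{-2}(1+\bar w_k).
\]
Different marks use different vertices. Summing over $k$, multiplying by $2/N$ and using $\eta^{-2}/N\leqslant1/(vP)$ proves the claim.
\end{proof}

The last lemma bounds the error and the cost of the estimators. Write
\[
G_0\triangleq\sum_{k>m_Q}\min\{\mu_0(C_k),\mu_1(C_k)\}
\]
for the largest mass that can be paired inside tail cells, and put $V_q=2\nu(H_q)/N$. For an empty block, set $V_q=G_q=0$.

\begin{lemma}\label{lem:est}
The sum $\hat M=\sum_{q=0}^Q\hat M_q$ satisfies
\[
\EE\Big|\hat M-G_0-\sum_{q=1}^QV_q\Big|\leqslant7\eta,
\]
and it is computed in expected time $\OO(nt+n\eta^{-4})$.
\end{lemma}
\begin{proof}
\emph{Tail blocks.} Condition on the ordering and on $s$. For a non-empty tail cell, let $\varphi_k=\sigma(C_k\cap S_0)/\sigma(C_k)$. Then
\[
G_0=\sum_{k>m_Q}\sigma(C_k)\cdot2\min\{\varphi_k,1-\varphi_k\}.
\]
A round of Algorithm~\ref{alg:main} selects $k$ with probability $\sigma(C_k)$, and in that case $\EE|\hat\varphi-\varphi_k|\leqslant\eta/2$. Hence $|\EE Y_i-G_0|\leqslant\eta$. The $Y_i$ are independent and lie in $[0,1]$, so their average has standard deviation at most $\eta/2$. Thus $\EE|\hat M_0-G_0|\leqslant2\eta$.

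By Wald's identity, one accepted draw from $C_k$ costs $\bar w_k/\sigma(C_k)$ distance evaluations in expectation. A round therefore costs at most $n+\eta^{-2}\sum_{k>m_Q}\bar w_k$ evaluations in expectation. By Lemma~\ref{lem:cell}, all rounds together take expected time $\OO(n\eta^{-4})$.

\emph{Access to $H_q$.} A vertex holds a point that lies in at most $RP$ cells. Each member of $C_k$ contributes $u+1$ to the sum in Eq.~\eqref{eq:edge}. So each cell yields at most $N/(u+1)=RP^3$ neighbours on either side, and $H_q$ has maximum degree at most $\Delta$.

The distances from $z_i$ to $c_1,\dots,c_v$ determine whether $i$ is a vertex and which cells of the block contain $z_i$. To list the neighbours of $i$, we scan left and right for each of these cells until the sum in Eq.~\eqref{eq:edge} exceeds $N$. The scans take time $\OO(RP(N+v))=\OO(v\Delta)$ and produce at most $\Delta$ candidates. We then discard heavy points and duplicates. One listing takes time $\OO(v\Delta^2)$ in total.

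\emph{Error in the wide blocks.} Condition on $H_q$. If it has no vertices, then $\hat M_q=V_q=0$. Otherwise put $\beta=|V(H_q)|/N$ and $\xi=\nu(H_q)/|V(H_q)|\leqslant\frac12$, so that $V_q=2\beta\xi$. We may regard $\hat\xi$ as defined even when $\hat\beta=0$. It is independent of $\hat\beta$, and $\EE|\hat\xi-\xi|\leqslant2\eta$. Since $\EE\hat\beta=\beta$ and $\EE|\hat\beta-\beta|\leqslant1/(2P)$,
\[
\EE|\hat M_q-V_q|\leqslant4\eta\beta+\frac1{2P}.
\]
The mean of $\beta$ over the samples is at most $\sigma(X_q)$, and the sets $X_q$ are disjoint. The wide blocks thus contribute expected error at most $4\eta+Q/(2P)\leqslant5\eta$.

\emph{Cost of the wide blocks.} The runs of Lemma~\ref{lem:yyi} make $\OO(P\Delta^\kappa)$ accesses. A uniform vertex costs $\OO(v/\beta)$ in expectation. It is requested only if $\hat\beta>0$, which has probability at most $P^2\beta$. Since $P^4\leqslant\Delta\leqslant(RP)^5$, the expected time for the block is
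\[
\OO\big(N+P\Delta^\kappa(v\Delta^2+vP^2)\big)=\OO(v\Delta^{\kappa+3})=\OO\big(v(RP)^K\big).
\]
By Eq.~\eqref{eq:thr},
\[
R\leqslant\frac{\theta_q}{\theta_{q-1}}=\Big(\frac{nt}{\theta_q}\Big)^{\frac1{2K}}\leqslant\Big(\frac{nt}v\Big)^{\frac1{2K}},
\]
and $nt/v\geqslant F\geqslant P^{2K+2}$. It follows that
\begin{equation}\label{eq:balance}
v(RP)^K\leqslant nt\cdot P^K\Big(\frac{nt}v\Big)^{-1/2}\leqslant\frac{nt}P.
\end{equation}
There are $Q\leqslant P$ wide blocks, so together they take expected time $\OO(nt)$. Computing the thresholds and the ordering takes time $\OO(Q+n)=\OO(n\eta^{-4})$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\dd$ be any metric on $S=S_0\cup S_1$, where $|S|=n\geqslant4$. Let $0\leqslant r<\infty$, $\eps\in(0,\frac12]$ and $1\leqslant h\leqslant\lceil\log_2\log_2n\rceil$, with $h$ an integer. Then \alg{} runs in expected time $\OO(n^{1+2^{-h}}+n\eps^{-4})$. With probability at least $2/3$, its output satisfies
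\begin{equation}\label{eq:main}
\UU(\alpha r)-\eps\leqslant\hat\UU\leqslant\UU(r)+\eps,
\end{equation}
where $\alpha=\OO(\eps^{-3}(h+\log\frac1\eps))$ is given by Eq.~\eqref{eq:param}. All implied constants are absolute.
\end{theorem}
\begin{proof}
The running time follows from Lemma~\ref{lem:est}.

The tail cells and the sets $X_1,\dots,X_Q$ are disjoint. The pairings that attain $G_0,\dots,G_Q$ therefore add up to a pairing within distance $2s\leqslant\alpha r$. Hence $\sum_{q=0}^QG_q\leqslant\MM(\alpha r)$. Lemma~\ref{lem:est} and part 1) of Lemma~\ref{lem:graph} give
\begin{equation}\label{eq:up}
\EE\big(\hat M-\MM(\alpha r)\big)_+\leqslant7\eta+Q/P=8\eta.
\end{equation}

For the other direction, fix an optimal pairing at radius $r$ before any random choice is made. Delete the pairs whose endpoint in $S_0$ is unstable. By Lemma~\ref{lem:stable}, this removes expected mass at most $\eta$. Delete also the pairs with a heavy endpoint. By Lemma~\ref{lem:cell}, this removes expected mass at most $2Q/P=2\eta$.

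Assign each remaining pair $(x,x')$ to the index $k=\rho(x,s-r)$. Both endpoints lie in $C_k$ by Lemma~\ref{lem:stable}. The mass assigned to tail indices is at most $G_0$. The mass assigned to each wide block satisfies the hypothesis of part 2) of Lemma~\ref{lem:graph}. As $\EE\,\bar w_k\leqslant2$, the expected shortfalls in that lemma sum to at most $2\eta+12Q/P=14\eta$. Adding the error of Lemma~\ref{lem:est} yields
\begin{equation}\label{eq:down}
\EE\big(\MM(r)-\hat M\big)_+\leqslant(1+2+14+7)\eta=24\eta.
\end{equation}
By Markov's inequality and Eqs.~\eqref{eq:up} and \eqref{eq:down}, $\hat M$ falls outside $[\MM(r)-\eps,\,\MM(\alpha r)+\eps]$ with probability at most $32\eta/\eps<1/3$. Since $\hat\UU=1-\hat M$, Eq.~\eqref{eq:main} follows.
\end{proof}

Eq.~\eqref{eq:balance} explains the double logarithm. A point covered by one of the first $v$ centres can be located in time $v$, which saves a factor $n/v$ over scanning the dataset. The matching estimator costs a fixed power of the overlap, so this saving pays for an overlap that is a small power of $n/v$. From one block to the preceding one, $\log(n/v)$ may then grow by a constant factor. For fixed $\eps$, only $\OO(\log\log n)$ wide blocks are needed, and a close pair can be separated only when the radius crosses from one block to another.

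The hyperparameter $h$ sets the trade-off. Taking $h=\lceil\log_2\log_2n\rceil$ gives expected time $\OO(n\eps^{-4})$. For $\delta\in(0,\frac12]$, taking the smaller of this value and $\lceil\log_2\frac1\delta\rceil$ gives expected time $\OO(n^{1+\delta}+n\eps^{-4})$ and slack $\OO(\eps^{-3}\log\frac1{\eps\delta})$, independent of $n$. If every index is made a tail block, the cells form the partition of \cite{ckr}, and the same proof gives slack $\OO(\eps^{-1}\log n)$. That simpler variant has the smaller slack at realistic sizes.

Taking the median of $\OO(\log\frac1\zeta)$ runs reduces the failure probability to $\zeta$. A run only asks whether two individuals are within the single distance $s$, so yes-or-no similarity judgements suffice.

\subsection{From one radius to distances between sets}

An auditor may prefer to fix a tolerated fraction $\tau\geqslant0$ of outliers and ask for a distance. The bottleneck distance with outliers is
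\[
B^\tau\triangleq\min\{r\in[0,\infty]:\UU(r)\leqslant\tau\}.
\]
For $p\geqslant1$, the Wasserstein distance with outliers, $W_p^\tau$, is the minimum of $(\int\dd^p\,\mathrm d\gamma)^{1/p}$ over pairings of mass at least $1-\tau$.

\begin{corollary}\label{cor:dist}
In the setting of Theorem~\ref{thm:main}, let $\alpha$ be the slack for accuracy $\eps/4$. Using $\OO(\log n\log\log n)$ runs of \alg{} and $\OO(n\eps^{-1}\log n)$ further time, one can compute a number $\hat B$ such that, with probability at least $2/3$,
\[
B^{\tau+\eps}\leqslant\hat B\leqslant\alpha B^\tau.
\]
With the same cost and probability, one can compute $\hat W$ such that
\[
W_p^{\tau+2\eps}\leqslant\hat W\leqslant\alpha\eps^{-1/p}\,W_p^\tau.
\]
\end{corollary}
\begin{proof}
Draw $\lceil12/\eps\rceil$ points from $\mu_0$. The candidate radii are $0$, $\infty$ and the distances from these points to $S_1$. Sort the distinct candidates, of which there are at most $n^2$.

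Let $r_1=B^{\tau+\eps/4}$. We claim that, with probability at least $1-e^{-3}$, some candidate $r_0$ lies in $[r_1,B^\tau]$. This is clear if $r_1=0$. Otherwise, take an optimal pairing at radius $B^\tau$, which has mass at least $1-\tau$. By the minimality of $r_1$, its pairs shorter than $r_1$ have mass less than $1-\tau-\eps/4$. So its pairs with length in $[r_1,B^\tau]$ have mass greater than $\eps/4$. Each draw hits an endpoint of such a pair with probability at least $\eps/4$, which proves the claim.

Accept a finite candidate if the median of $\OO(\log\log n)$ runs at that radius is at most $\tau+\eps/2$, and always accept $\infty$. With $\OO(\log n)$ tests, binary search finds an accepted candidate $\hat r$ that is either the smallest one or follows a rejected one. With probability at least $0.9$, all medians satisfy Eq.~\eqref{eq:main} with accuracy $\eps/4$. Then no candidate that is at least $r_0$ is rejected, so $\hat r\leqslant r_0\leqslant B^\tau$. Acceptance also gives $\UU(\alpha\hat r)\leqslant\tau+\eps$. Hence $\hat B=\alpha\hat r$ has the first property.

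For the second, note that $W_p^\tau\leqslant B^\tau$ for every $\tau$, while Markov's inequality gives $B^{\tau+\eps}\leqslant\eps^{-1/p}W_p^\tau$. Apply the first part with $\tau+\eps$ in place of $\tau$.
\end{proof}

Theorem~\ref{thm:main} also gives a test for the ordinary earth mover's distance $W_1^0$ when all distances are at most one. Let $\alpha$ be the slack for accuracy $\eps$, and run \alg{} with $r=\eps/\alpha$. Suppose that Eq.~\eqref{eq:main} holds. If $W_1^0\leqslant\eps^2/\alpha$, then $\UU(r)\leqslant\eps$, so $\hat\UU\leqslant2\eps$. Conversely, $\hat\UU\leqslant2\eps$ implies $\UU(\eps)\leqslant3\eps$, and hence $W_1^0\leqslant4\eps$. One run therefore separates $W_1^0\leqslant\eps^2/\alpha$ from $W_1^0>4\eps$ with probability at least $2/3$.

\section{Lower Bounds}\label{sec:lower}

This section addresses three questions about Theorem~\ref{thm:main}. \textbf{Q1}. Could the Hausdorff distance itself be approximated as quickly? \textbf{Q2}. Could the time be sublinear in $n$, or the additive error be removed? \textbf{Q3}. Could the distance slack be removed?

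A hidden matching answers the first two. Instances of this kind are standard (compare \cite{bcis}), and we include a proof for completeness.

\begin{proposition}\label{prop:lower}
Let both groups have $m\geqslant6$ members, let $\alpha\geqslant1$, and let $1\leqslant k\leqslant m/6$ be an integer. Suppose that a randomised algorithm makes at most $T$ distance queries and distinguishes the following two cases with probability at least $2/3$:
\begin{enumerate}
\item $\UU(1)=0$, and the Hausdorff distance between the groups is $1$;
\item $\UU(\alpha)=k/m$, and the Hausdorff distance between the groups is $2\alpha$.
\end{enumerate}
Then $T\geqslant m^2/(90k)$.
\end{proposition}
\begin{proof}
Choose a uniformly random perfect matching between the groups. Give its pairs distance $1$ and all other pairs of distinct points distance $2\alpha$. Every triangle has at least two long sides, so this is a metric, and it satisfies 1). Lengthening $k$ uniformly chosen matched pairs to $2\alpha$ gives a metric that satisfies 2).

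Fix the coins of the algorithm, and assume that it repeats no query. Let $X$ be the number of matched pairs that it queries in the first metric. The times of its first $i$ hits determine all its queries up to the $i$-th hit. Since $m(m-1)\cdots(m-i+1)\geqslant(m/e)^i$ for $1\leqslant i\leqslant m$,
\[
\PP(X\geqslant i)\leqslant\frac{\binom Ti}{m(m-1)\cdots(m-i+1)}\leqslant\Big(\frac{e^2T}{im}\Big)^i.
\]
This is at most $2^{-i}$ when $i\geqslant2e^2T/m$. Hence $\EE X\leqslant15T/m+1$.

The runs on the two metrics coincide unless one of these $X$ pairs is lengthened. This has probability at most $(k/m)\EE X\leqslant15kT/m^2+1/6$. Averaged over the coins, the runs must differ with probability at least $1/3$, which gives the bound.
\end{proof}

Taking $k=1$ answers \textbf{Q1}: in a general metric, approximating the Hausdorff distance within any factor needs $\Omega(n^2)$ queries.

For \textbf{Q2}, let $0\leqslant\eps\leqslant1/24$ and $m\geqslant12$, and take $k=\lfloor2\eps m\rfloor+1$. An estimate that satisfies Eq.~\eqref{eq:main} separates the two cases. It therefore needs $\Omega(\min\{n^2,n/\eps\})$ queries, whatever the slack. Truncation and repetition extend this bound to expected query counts, up to a constant factor.

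For \textbf{Q3} we rely on Azarmehr et al.\ \cite{abrr}. They show that for every $\delta>0$ there is an $\eps>0$ such that estimating the earth mover's distance within additive error $\eps$ needs $\Omega(n^{2-\delta})$ queries, even if all non-zero distances are $1$ or $2$. For two groups of distinct points in such a metric, $W_1^0=1+\UU(1)$, and $\UU(\alpha)=\UU(1)$ for $1\leqslant\alpha<2$. Slack below two thus leaves the problem nearly quadratic.

\section{Conclusion}

We studied a counting version of the distance behind HFM that controls both individual and group disparities. Under any metric and for fixed accuracy, it can be estimated in expected linear time with distance slack $\OO(\log\log n)$, or in expected time $\OO(n^{1+\delta})$ with constant slack. The Hausdorff distance needs quadratic time in the same setting.

The result has limitations. Because of the slack, comparing the estimates for predictions and for labels only brackets the bias added by a model. Unfair treatment of less than an $\eps$ fraction of a group may go undetected. The constants are too large for direct use, and we report no experiments. We also do not know whether linear time requires a slack that grows with $n$, or how far the dependence of the slack on $\eps$ can be reduced.

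\begin{thebibliography}{99}
\bibitem{dwork} C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel, ``Fairness through awareness,'' in \emph{ITCS}, 2012.
\bibitem{bian} Y. Bian and Y. Luo, ``Measuring model-induced discrimination via efficient fairness approximation,'' arXiv:2405.09251.
\bibitem{ilvento} C. Ilvento, ``Metric learning for individual fairness,'' in \emph{FORC}, 2020.
\bibitem{abrr} A. Azarmehr, S. Behnezhad, M. Roghani, and A. Rubinstein, ``Tight pair query lower bounds for matching and earth mover's distance,'' in \emph{FOCS}, 2025.
\bibitem{fliptest} E. Black, S. Yeom, and M. Fredrikson, ``FlipTest: Fairness testing via optimal transport,'' in \emph{FAT*}, 2020.
\bibitem{bian2} Y. Bian, Y. Luo, and P. Xu, ``Approximating discrimination within models when faced with several non-binary sensitive attributes,'' arXiv:2408.06099.
\bibitem{strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol.~36, 1965.
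\bibitem{rpw} S. Raghvendra, P. Shirzadian, and K. Zhang, ``A new robust partial $p$-Wasserstein-based metric for comparing distributions,'' in \emph{ICML}, 2024.
\bibitem{netprune} S. Har-Peled and B. Raichel, ``Net and prune: A linear time algorithm for Euclidean distance problems,'' \emph{J. ACM}, vol.~62, 2015.
\bibitem{chubet} O. A. Chubet, P. M. Parikh, D. R. Sheehy, and S. S. Sheth, ``Approximating the directed Hausdorff distance,'' arXiv:2505.09046.
\bibitem{chamfer} A. Bakshi, P. Indyk, R. Jayaram, S. Silwal, and E. Waingarten, ``A near-linear time algorithm for the Chamfer distance,'' in \emph{NeurIPS}, 2023.
\bibitem{li} S. Li, ``On constant factor approximation for earth mover distance over doubling metrics,'' arXiv:1002.4034.
\bibitem{cs} A. Czumaj and C. Sohler, ``Estimating the weight of metric minimum spanning trees in sublinear time,'' \emph{SIAM J. Comput.}, vol.~39, 2009.
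\bibitem{bcis} M. B\u{a}doiu, A. Czumaj, P. Indyk, and C. Sohler, ``Facility location in sublinear time,'' in \emph{ICALP}, 2005.
\bibitem{behnezhad} S. Behnezhad, ``Time-optimal sublinear algorithms for matching and vertex cover,'' in \emph{FOCS}, 2021.
\bibitem{bks} S. Bhattacharya, P. Kiss, and T. Saranurak, ``Dynamic $(1+\epsilon)$-approximate matching size in truly sublinear update time,'' in \emph{FOCS}, 2023.
\bibitem{br} L. Beretta and A. Rubinstein, ``Approximate earth mover's distance in truly-subquadratic time,'' in \emph{STOC}, 2024.
\bibitem{ckr} G. Calinescu, H. Karloff, and Y. Rabani, ``Approximation algorithms for the 0-extension problem,'' \emph{SIAM J. Comput.}, vol.~34, 2005.
\bibitem{frt} J. Fakcharoenphol, S. Rao, and K. Talwar, ``A tight bound on approximating arbitrary metrics by tree metrics,'' \emph{J. Comput. Syst. Sci.}, vol.~69, 2004.
\bibitem{cohen} E. Cohen, ``Size-estimation framework with applications to transitive closure and reachability,'' \emph{J. Comput. Syst. Sci.}, vol.~55, 1997.
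\bibitem{bartal} Y. Bartal, ``Probabilistic approximation of metric spaces and its algorithmic applications,'' in \emph{FOCS}, 1996.
\bibitem{tz} M. Thorup and U. Zwick, ``Approximate distance oracles,'' \emph{J. ACM}, vol.~52, 2005.
\bibitem{seymour} P. D. Seymour, ``Packing directed circuits fractionally,'' \emph{Combinatorica}, vol.~15, 1995.
\bibitem{yyi} Y. Yoshida, M. Yamamoto, and H. Ito, ``Improved constant-time approximation algorithms for maximum matchings and other optimization problems,'' \emph{SIAM J. Comput.}, vol.~41, 2012.
\bibitem{no} H. N. Nguyen and K. Onak, ``Constant-time approximation algorithms via local improvements,'' in \emph{FOCS}, 2008.
\end{thebibliography}

\end{document}
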